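\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Non-linear evaluations:\\ when time consistency forces a reference probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textit{Abstract:}
We study non-linear evaluations of bounded pay-offs on a countably generated filtered space on which no probability is given. The evaluations are non-constant, monotone, local, time consistent and continuous along monotone sequences. We prove that their null sets are those of a single probability measure in two situations. The first is that of a Bermudan grid which generates the terminal $\sigma$-algebra, when the information at each single date is dominated by some probability; this is automatic for discrete information. The second is that of continuous time, when the evaluations have continuous paths. We assume no convexity, translation invariance, strict monotonicity or modulus of continuity. Without time consistency the conclusion fails, by Talagrand's solution of Maharam's problem. The proof rests on a law of large numbers derived from order comparisons and continuity.

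\section{Introduction}

Optimal stopping with non-linear evaluations has been developed along two lines. In the first, a probability $P$ is fixed and the operators act on $L^p(P)$; see \cite{BY} for $F$-expectations and \cite{GIOQ} for evaluations induced by BSDEs. In the second there is no dominating probability. Dominated convergence then fails, and the pay-offs are required to be regular in the scenario; see \cite{ETZ,NZ}.

Grigorova, Quenez and Yuan \cite{GQY} showed that, for Bermudan strategies, the first theory needs neither convexity nor translation invariance. Their approach has since been carried over to games \cite{GQY2} and to an infinite horizon \cite{GA}. For bounded pay-offs, $P$ enters their axioms only through its null sets. This raises the question of whether it is an assumption at all. Is there a third kind of evaluation, which is time consistent, acts on all bounded measurable pay-offs and obeys monotone convergence, but is dominated by no probability?

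For \emph{convex} monetary risk measures there is none: monotone continuity gives a reference probability by duality and weak compactness (see, e.g., \cite{LS}, and \cite{BNK} for continuous pay-offs). A probability also appears for strictly monotone functionals which are consistent with respect to \emph{all} events, since these have additive representations \cite{WZ,BDM}. Neither argument applies to a non-convex evaluation along one filtration. Without consistency, the question is a form of the problems of von Neumann and Maharam \cite{M}. Talagrand \cite{Ta} solved these in the negative, by constructing a continuous submeasure whose null sets are not those of any probability.

We show that time consistency reverses this answer when information arrives gradually. The evaluations are non-constant, monotone, local, consistent and monotonically continuous, and the terminal $\sigma$-algebra is countably generated.
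\begin{itemize}
\item[1.] \emph{Bermudan grids} (Theorem \ref{thm1}). Suppose that the grid $(\theta_k)$ generates the terminal $\sigma$-algebra. If there is a reference probability on each $\cf_{\theta_k}$, there is one on $\cf_T$. For discrete information, a reference probability therefore always exists.
\item[2.] \emph{Continuous time} (Theorem \ref{thm2}). If the evaluation of each pay-off has continuous paths, a reference probability exists. Here no probability is assumed at any date.
\end{itemize}
In these situations, and for strictly monotone evaluations, the probability space of \cite{GQY} can be recovered from the operators (Corollary \ref{cor1}). On sequence spaces we also obtain an answer to von Neumann's problem in terms of the sure-thing principle for cylinders (Corollary \ref{cor2}).

The proof goes as follows. If there is no reference probability, a theorem of Kalton and Roberts \cite{KR} yields, at many successive dates, a large number of disjoint events which are all conditionally likely. We show that each of them must occur with a frequency bounded away from zero, which is absurd. The main difficulty comes from the absence of translation invariance. At some critical level $W$, a fixed risk of losing everything might be offset by an arbitrarily small rise in the reward. Long runs of good luck would then not be uniformly rare. We exclude such levels by paying for the small rise with a large prize on a rare event.

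Subsections \ref{s-frame} and \ref{s-main} contain the framework and the results. Subsection \ref{s-sub} constructs a submeasure and a pay-off at which the evaluation detects all events. Subsection \ref{s-lln} proves the law of large numbers, and Subsections \ref{s-berm} and \ref{s-cont} deduce the two theorems. Section \ref{s-ex} gives consequences and examples. The Appendix proves the form of the Kalton--Roberts theorem that we use.

\section{Non-linear evaluations and reference probabilities}

\subsection{The framework}\label{s-frame}

Let $T>0$ and let $(\Omega,\cf)$ be a measurable space. Let $\cn_0\subset\cf$ be a $\sigma$-ideal with $\Omega\notin\cn_0$. A property holds \emph{quasi-everywhere} (q.e.) if it holds outside a set of $\cn_0$. The choice $\cn_0=\{\emptyset\}$ is allowed. We assume that $\cf$ is generated by $\cn_0$ and countably many sets.

Let $(\cf_t)_{t\in[0,T]}$ be a right-continuous filtration with $\cf_0=\sigma(\cn_0)$ and $\cf_T=\cf$. We write $L^\infty(\cg)$ for the bounded $\cg$-measurable functions modulo equality q.e., so that $L^\infty(\cf_0)=\mathbb R$. Let $\Theta$ be a set of $[0,T]$-valued stopping times containing $0$. The cases of interest are the Bermudan strategies of \cite{GQY} and the set of all stopping times.

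\begin{definition}
A \emph{continuous evaluation} is a family $\rho=(\rho_S)_{S\in\Theta}$, with $\rho_0$ non-constant, which has the following properties (all relations hold q.e.):
\begin{itemize}
\item[(i)] $\rho_S:L^\infty(\cf)\to L^\infty(\cf_S)$.
\item[(ii)] \emph{(monotonicity)} If $\eta\le\eta'$, then $\rho_S[\eta]\le\rho_S[\eta']$.
\item[(iii)] \emph{(consistency)} If $S\le\tau$ and $\rho_\tau[\eta]\le\rho_\tau[\eta']$, then $\rho_S[\eta]\le\rho_S[\eta']$.
\item[(iv)] \emph{(locality)} If $A\in\cf_S$ and $\eta=\eta'$ on $A$, then $\rho_S[\eta]=\rho_S[\eta']$ on $A$.
\item[(v)] \emph{(monotone continuity)} If $\eta_n\uparrow\eta$ or $\eta_n\downarrow\eta$, with $\eta_n,\eta\in L^\infty(\cf)$, then $\rho_S[\eta_n]\to\rho_S[\eta]$.
\end{itemize}
\end{definition}

For operators $\rho_{S,\tau}$ with two indices, as in \cite{GQY}, we take $\rho_S=\rho_{S,T}$. Property (iii) then follows from monotonicity and the identity $\rho_{S,T}=\rho_{S,\tau}\circ\rho_{\tau,T}$. Property (v) is the monotone Fatou property together with continuity from above. By (ii) and (v), each $\rho_S$ is continuous under bounded convergence q.e.

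\begin{definition}
A set $B\in\cf$ is \emph{$\rho$-null} if $\rho_0[\eta]=\rho_0[\eta']$ whenever $\eta=\eta'$ outside $B$. A \emph{reference probability} is a probability on $\cf$ whose null sets are exactly the $\rho$-null sets.
\end{definition}

By continuity, the $\rho$-null sets form a $\sigma$-ideal $\cn\supset\cn_0$, and $\Omega\notin\cn$.

\subsection{The main results}\label{s-main}

\begin{theorem}[Bermudan grids]\label{thm1}
Let $\rho$ be a continuous evaluation. Let $(\theta_k)_{k\in\N}$ be a non-decreasing sequence in $\Theta$ with $\cf=\bigvee_k\cf_{\theta_k}$. Then $\rho$ has a reference probability if and only if each $\cf_{\theta_k}$ carries a probability whose null sets are $\rho$-null.

In particular, $\rho$ has a reference probability if each $\cf_{\theta_k}$ is generated by $\cn_0$ and a countable partition.
\end{theorem}

\begin{theorem}[Continuous time]\label{thm2}
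Let $\Theta$ be the set of all stopping times and let $\rho$ be a continuous evaluation. Assume that for each $\eta\in L^\infty(\cf)$ there is an adapted process $Y$ with continuous paths such that $\rho_\tau[\eta]=Y_\tau$ q.e., for every $\tau\in\Theta$. Then $\rho$ has a reference probability.
\end{theorem}

In the rest of this section, $\rho$ is a continuous evaluation.

\subsection{A submeasure and a sensitive pay-off}\label{s-sub}

A \emph{continuous submeasure} is a finite, monotone, subadditive set function $\mu\geq0$ on $\cf$ such that $\mu(B_n)\to0$ whenever $B_n\downarrow\emptyset$. We use the following standard facts \cite[\S393]{F}. A continuous submeasure is countably subadditive and continuous along monotone sequences. Hence the first Borel--Cantelli lemma holds, and $\mu(\limsup B_n)\ge\limsup\mu(B_n)$. Every algebra is $\mu$-dense in the $\sigma$-algebra it generates. Every family of non-null sets with pairwise null intersections is countable. Consequently, every family of sets has an \emph{essential union}: the union of a countable subfamily which contains each member up to a null set.

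\begin{lemma}\label{l-mu}
There is a continuous submeasure $\mu$ on $\cf$ whose null sets are the $\rho$-null sets.
\end{lemma}

\begin{proof}
Let $(\eta_j)_{j\ge1}$ enumerate the rational-valued simple functions over a countable algebra which generates $\cf$ together with $\cn_0$. Set
\[
c(B)=\sum_j2^{-j}\min\big(1,\rho_0[\eta_j+\one_B]-\rho_0[\eta_j]\big).
\]
The function $c$ is monotone, continuous along monotone sequences, and well defined on $\cf/\cn$. If $c(B)=0$, then $\rho_0[\eta+\one_B]=\rho_0[\eta]$ for all $\eta$, since this identity is preserved under bounded pointwise limits. Thus $\rho_0[\eta+n\one_B]=\rho_0[\eta]$ for all $n\in\mathbb Z$, and $B\in\cn$ by monotonicity.

For each $n$, the class $\{c>1/n\}$ contains no infinite disjoint family. So $\cf/\cn$ satisfies the $\sigma$-finite chain condition, and in particular it is complete. Given $B\notin\cn$ and a sequence of countable partitions, we can choose inductively a finite union $F_n$ of cells of the $n$-th partition with $c(B\cap F_1\cap\dots\cap F_n)>c(B)/2$. Then $B\cap\bigcap_nF_n\notin\cn$, which shows that $\cf/\cn$ is weakly distributive. By the theorem of Todorcevic \cite{To}, a complete, weakly distributive Boolean algebra with the $\sigma$-finite chain condition carries a strictly positive continuous submeasure.
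\end{proof}

We fix such a $\mu$. The operator $\rho_0$ may be flat at many points. The next lemma, an argument of Ekeland and Brezis--Browder type, finds a point where it is not.

\begin{lemma}\label{l-base}
Let $\Lambda_0\notin\cn$. There are $\eta^*\in L^\infty(\cf)$ and $\Lambda\subset\Lambda_0$ with $\Lambda\notin\cn$ such that, for all $h,\eps>0$,
\[
\inf\{\rho_0[\eta^*+h\one_B]:B\subset\Lambda,\ \mu(B)\ge\eps\}>\rho_0[\eta^*].
\]
\end{lemma}

\begin{proof}
Take $\eta_0\le\bar\eta$, equal outside $\Lambda_0$, with $\rho_0[\eta_0]<\lambda_0:=\rho_0[\bar\eta]$. We construct $\eta_n$ and $\lambda_n$ with $\eta_{n-1}\le\eta_n\le\bar\eta$ and $\rho_0[\eta_n]<\lambda_n<\lambda_{n-1}$, such that
\begin{equation}\label{e-ek}
\eta_n\le\eta\le\bar\eta\ \text{ and }\ \rho_0[\eta]<\lambda_n\quad\Longrightarrow\quad\mu(\eta-\eta_n\ge1/n)<1/n.
\end{equation}
Choose any $\lambda_n\in(\rho_0[\eta_{n-1}],\lambda_{n-1})$. If no $\eta_n$ were suitable, we would obtain a bounded non-decreasing sequence whose increments are at least $1/n$ on sets of submeasure at least $1/n$. The upper limit of these sets would be non-null, which is impossible.

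Let $\eta^*=\lim\eta_n$. Then $\rho_0[\eta^*]\le\lambda_{n+1}<\lambda_n$ for every $n\ge0$. In particular, $\Lambda=\{\bar\eta-\eta^*\ge h_0\}$ is non-null for some $h_0>0$. We may assume $h\le h_0$. If $1/n\le\min(h,\eps)$, then \eqref{e-ek} shows that the infimum is at least $\lambda_n$.
\end{proof}

We call $(\eta^*,\Lambda)$ a \emph{base}. Given a base, a \emph{pay-off} is a measurable function $Y$ with values in $[0,1]$, and we write
\[
\nu(B)=\mu(B\cap\Lambda),\qquad R_\tau(Y)=\rho_\tau[\eta^*+Y\one_\Lambda],\qquad J(Y)=R_0(Y)-R_0(0).
\]
The abbreviation a.e.\ refers to $\nu$. By passing to subsequences which converge a.e., we see that $J$ is continuous for convergence in $\nu$. Together with Lemma \ref{l-base}, this gives, for each fixed $h\in(0,1]$,
\begin{equation}\label{e-sens}
J(h\one_{B_n})\to0\quad\Longleftrightarrow\quad\nu(B_n)\to0.
\end{equation}

\begin{lemma}[Substitution]\label{l-subst}
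Let $S\le\tau_j$ belong to $\Theta$, and let $A_j\in\cf_{\tau_j}$ be countably many disjoint sets. Let $Y,Y'$ be pay-offs which agree outside $\bigcup_jA_j$. If $R_{\tau_j}(Y)\le R_{\tau_j}(Y')$ q.e.\ on $A_j$ for every $j$, then $R_S(Y)\le R_S(Y')$ q.e. If these inequalities hold only a.e.\ on $A_j$, we still have $J(Y)\le J(Y')$.
\end{lemma}

\begin{proof}
Let $Y^j$ equal $Y'$ on $A_1\cup\dots\cup A_j$ and $Y$ elsewhere. Locality, on $A_j$ and on $A_j^c$, gives $R_{\tau_j}(Y^{j-1})\le R_{\tau_j}(Y^j)$. We apply consistency and let $j\to\infty$. For the last assertion, remove from $A_j$ the null set of $\cf_{\tau_j}$ on which the inequality fails, and replace $Y'$ by $Y$ there. This does not change $J(Y')$.
\end{proof}

\subsection{A law of large numbers}\label{s-lln}

We fix a base and a number $\delta\in(0,1)$. Let $K=\N$ (the \emph{forward case}) or $K=-\N$ (the \emph{backward case}). The backward case is needed only for Theorem \ref{thm2}. Let $(\tau_k)_{k\in K}$ be non-decreasing in $\Theta$, and write $\cg_k=\cf_{\tau_k}$ and $R_k=R_{\tau_k}$.

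We say that an event $E$ is \emph{likely at $k$} on the set $\{R_k(\one_E)\ge R_k(\delta)\}\in\cg_k$. This notion is monotone in $E$. On a set $A\in\cg_k$ it depends only on $E\cap A$, and $E$ is likely on $A$ if $E\supset A$.

For each $k\in K\setminus\{0\}$, suppose that we are given disjoint events
\[
B^k_1,\dots,B^k_{|k|}\in\cg_{k+1}.
\]
Let $Z_k\in\cg_k$ be the set on which all of them are likely at $k$. Let $Z$ be the set of points which lie in all but finitely many $Z_k$.

\begin{proposition}\label{p-key}
We have $\nu(Z)=0$.
\end{proposition}

The proof occupies this subsection. We first fix some notation.

Write $Y\preceq_kY'$ if $R_k(Y)\le R_k(Y')$ q.e. This relation implies $Y\preceq_{k'}Y'$ for $k'\le k$, and $J(Y)\le J(Y')$. It is preserved when both sides are replaced by a common pay-off outside a set of $\cg_k$.

Let $K_m=\{k\in K:|k|\ge m\}$. A \emph{window} is a finite interval $[k,l]$ of $K_2$. A sequence of windows $[k_n,l_n]$ \emph{escapes} if each $K_m$ contains all but finitely many of them. Let $\ct=\bigvee_k\cg_k$ in the forward case and $\ct=\bigcap_k\cg_k$ in the backward case. Then $Z\in\ct$. Along escaping windows, each $A\in\ct$ is a $\nu$-limit of sets $A_n\in\cg_{k_n}$, and $\limsup E_n\in\ct$ whenever $E_n\in\cg_{l_n}$.

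\subsubsection{Three preliminary lemmas}

A \emph{trial} in $[k,l]$ is a pair $(H,E)$ of the following form. The set $H$ is a finite disjoint union of sets $H^j\in\cg_{u_j}$, with $u_j\in[k,l]$, and the event $E\in\cg_l$ is likely at $u_j$ on $H^j$. By substitution,
\begin{equation}\label{e-trial}
J(\delta\one_{A\cap H})\le J(\one_{A\cap H\cap E})\qquad\text{for all }A\in\cg_k.
\end{equation}

\begin{lemma}[Borel--Cantelli]\label{l-bc}
Let $(H_n,E_n)$ be trials in escaping windows. If $A\in\ct$ and $\nu(A\setminus H_n)\to0$, then $A\subset\limsup E_n$ a.e.
\end{lemma}

\begin{proof}
The set $A'=A\setminus\limsup E_n$ belongs to $\ct$, and $\nu(A'\cap E_n)\to0$. Apply \eqref{e-trial} to sets of $\cg_{k_n}$ which converge to $A'$. In the limit $J(\delta\one_{A'})=0$, so $A'$ is null.
\end{proof}

Put $I_{k,u}=B^k_1\cap\dots\cap B^{u-1}_1$, with $I_{k,k}=\Omega$. Lemma \ref{l-bc}, applied to the trials $(Z_k,B^k_2)$, shows that almost every point of $Z$ misses infinitely many $B^k_1$. We can therefore fix an escaping sequence of windows $[k,l]$ along which $\nu(I_{k,l}\cap Z)\to0$. We call them the \emph{long windows}. They give an approximate intermediate value property.

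\begin{lemma}\label{l-ivt}
For each long window $[k,l]$ and all pay-offs $X\le X'$, there are sets $D^-=D^-(X,X')$ and $D^+=D^+(X,X')$ in $\cg_l$, non-decreasing in $X'$ (q.e.), such that
\[
X\vee\one_{D^-}\preceq_kX'\preceq_kX\vee\one_{D^+}.
\]
Moreover, let $A\in\ct$ with $A\subset Z$, and let $\eps>0$. There is $\gamma>0$ such that, in all but finitely many long windows, and for all $X\le X'$,
\[
\nu(D^-\cap A)\le\gamma\quad\Longrightarrow\quad\nu(D^+\cap A)\le\eps.
\]
\end{lemma}

\begin{proof}
Let $u^*$ be the first $u\in\{k+1,\dots,l\}$ with $R_k(X\vee\one_{I_{k,u}})<R_k(X')$, and let $u^*=l+1$ if there is none. This index is $\cg_k$-measurable and non-increasing in $X'$. Set $D^+=I_{k,u^*-1}$, and let $D^-$ be $I_{k,u^*}$ on $\{u^*\le l\}$ and empty elsewhere. The first assertion follows from locality.

For the second, take sets $A'\in\cg_k$ which converge to $A$ along the long windows. For $k\le u<l$, put $H^u=\{u^*=u+1\}\cap I_{k,u}\cap Z_u\in\cg_u$. These sets are disjoint, and $D^-$ coincides with $B^u_1$ on $H^u$. With $H=\bigcup_uH^u$, the pair $(H,D^-)$ is thus a trial, and $J(\delta\one_{A'\cap H})\le J(\one_{A'\cap D^-})$. Furthermore,
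\[
D^+\cap A\subset(A'\cap H)\cup(A\setminus A')\cup(I_{k,l}\cap Z)\cup\bigcup_{k\le u<l}(Z\setminus Z_u).
\]
The last three terms do not depend on $X,X'$, and their submeasures tend to $0$. We conclude by \eqref{e-sens}.
\end{proof}

Fix a rational $\beta\in(0,1/2)$. A set of $\ct$ is \emph{flat} if each of its subsets $A\in\ct$ satisfies
\[
J(\one_A+Y\one_{A^c})\le J(\beta\one_A+Y\one_{A^c})\qquad\text{for all pay-offs }Y.
\]
Successive replacements and continuity show that countable unions of flat sets are flat. Let $Q$ be the essential union of the flat sets. Then
\begin{equation}\label{e-Q}
J(\one_Q)\le J(\beta).
\end{equation}

\begin{lemma}\label{l-flat}
Let $[k_n,l_n]$ be escaping windows and let $D_n\in\cg_{l_n}$. Then $\liminf_n\nu(D_n\setminus Q)=0$ under either of the following assumptions.
\begin{itemize}
\item[1.] (Forward case) $W\vee\one_{D_n}\preceq_{k_n}W+h_n$, for a pay-off $W\le\beta$ and numbers $h_n\to0$ in $(0,1/2]$.
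\item[2.] (Backward case) $l_{n+1}\le k_n$ and $X_n\vee\one_{D_n}\preceq_{k_n}X_{n+1}$, for pay-offs $X_n\le\beta$.
\end{itemize}
\end{lemma}

\begin{proof}
It is enough to find a subsequence whose upper limit is flat.

1. After passing to a subsequence, we may assume that all further subsequences have the same upper limit $Q'$, up to null sets. Indeed, otherwise transfinite induction, with diagonal subsequences at limit stages, would give an uncountable strictly decreasing chain of upper limits modulo null sets.

Let $A\in\bigcup_k\cg_k$, let $Y$ be a pay-off and let $\eps>0$. For large $n$ we have $A\in\cg_{k_n}$, and
\[
J\big((W\vee\one_{D_n})\one_A+Y\one_{A^c}\big)\le J\big((W+h_n)\one_A+Y\one_{A^c}\big)\le J(W\one_A+Y\one_{A^c})+\eps/2.
\]
The pay-off on the left equals $W$ on $A\setminus D_n\in\bigcup_k\cg_k$. So we can repeat the step on that set, with larger indices and with errors $\eps/4,\eps/8,\dots$. The chosen sets $D_n$ cover $Q'$ a.e. Passing to the limit, and then letting $\eps\to0$, we obtain
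\[
J\big((W\vee\one_{Q'})\one_A+Y\one_{A^c}\big)\le J(W\one_A+Y\one_{A^c}).
\]
By density this holds for all $A\in\ct$. Taking $A\subset Q'$ shows that $Q'$ is flat.

2. Since $D_{n+1}\in\cg_{k_n}$, induction gives $\one_{D_1\cup\dots\cup D_n}\preceq_{k_n}X_{n+1}\le\beta$. Let $A\in\ct$ be contained in $\limsup D_n$. As $A\in\cg_{k_n}$, we may replace both sides by $Y$ outside $A$. Applying $J$ and letting $n\to\infty$ shows that $\limsup D_n$ is flat.
\end{proof}

\subsubsection{Exclusion of critical levels}

Fix also a rational $\alpha\in(0,\beta)$. For $m>1/\alpha$, $k\in K_m$ and $a\in\Q\cap[\alpha,\beta]$, let $C_m(k,a)\in\cg_k$ be the essential union of the sets
\begin{equation}\label{e-wit}
\{E\text{ is likely at }k\}\cap\{R_k(a\one_{E^c})\ge R_k(a-1/m)\},
\end{equation}
where $E\in\cg_l$, $l\in K_m$ and $l\ge k$. On this set, a likely loss of the whole amount $a$ costs at most $1/m$. The sets $C_m(k,a)$ decrease with $m$ a.e. By taking finite intersections, we choose versions which decrease everywhere. Put
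\[
C_m=\bigcup_{k\in K_m}\bigcup_aC_m(k,a),\qquad C=\bigcap_mC_m\in\ct.
\]

\begin{lemma}\label{l-crit}
The set $A_0=(C\cap Z)\setminus Q$ is null.
\end{lemma}

\begin{proof}
Define the critical level
\[
W(\omega)=\lim_{m\to\infty}\downarrow\ \sup\{a:\omega\in C_m(k,a)\text{ for some }k\in K_m\},
\]
with $\sup\emptyset=0$. It is $\ct$-measurable, $W\le\beta$, and $W\ge\alpha$ on $C$. By \eqref{e-sens}, it suffices to prove $J(W\one_{A_0})=0$.

\medskip\noindent\textbf{Step 1: cheap trials.} We construct trials $(H_n,E_n)$ in escaping windows $[k_n,l_n]$, and pay-offs $X_n,X_n'$, such that
\begin{equation}\label{e-cheap}
X_n'\preceq_{k_n}X_n\one_{E_n^c},\qquad\nu(C\setminus H_n)\to0,\qquad X_n\to W,\quad X_n'\to W.
\end{equation}
The pay-offs converge in $\nu$ in the forward case, and uniformly in the backward case.

In the forward case, choose $\cg_n$-measurable $W_n$ converging to $W$ in $\nu$. In the backward case, let $W_n=W$. Choose positive $h_n\to0$ with $\nu(|W_n-W|>h_n)\to0$. By the definition of $W$, the sets
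\[
C_n(k,a)\cap\{|a-W_n|<2h_n\}\in\cg_k,\qquad k\in K_n,\ a\in\Q\cap[\alpha,\beta],
\]
cover $C\cap\{|W_n-W|\le h_n\}$. Each $C_n(k,a)$ is covered by countably many sets \eqref{e-wit}. We keep finitely many of the resulting pieces, losing submeasure at most $1/n$, and make them disjoint in increasing order of $k$. This gives sets $H^j\in\cg_{u_j}$, each with a level $a^j$ and an event $E^j$.

Let $H_n=\bigcup_jH^j$ and $E_n=\bigcup_j(H^j\cap E^j)$. Put $X_n=a^j$ and $X_n'=a^j-1/n$ on $H^j$, and $X_n=X_n'=W$ outside $H_n$. For a large enough window in $K_n$, Lemma \ref{l-subst} gives \eqref{e-cheap}. By Lemma \ref{l-bc},
\begin{equation}\label{e-cover}
\text{every subsequence of $(E_n)$ covers $A_0$ a.e.}
\end{equation}

\medskip\noindent\textbf{Step 2: the forward case.} For $\eps>0$ define
\[
J_\eps(Y)=\sup\{J(Y\vee\one_D):D\in\ct,\ \nu(D)<\eps\}.
\]
We claim that for each $\eps'>0$ there is $h\in(0,1/2]$ such that
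\begin{equation}\label{e-raise}
J_\eps\big((W+h)\one_A\big)\le J_{\eps+\eps'}(W\one_A)\qquad\text{for all }\eps>0\text{ and }A\in\ct,\ A\subset A_0.
\end{equation}
First, there is $h$ such that $D^+=D^+(W,W+h)$ satisfies $\nu(D^+\cap A_0)\le\eps'/2$ in infinitely many long windows. Otherwise Lemma \ref{l-ivt} would give $\gamma>0$, numbers $h\to0$ and escaping windows in which $\nu(D^-(W,W+h)\cap A_0)>\gamma$. This contradicts Lemma \ref{l-flat}.

Now let $D\in\ct$ with $\nu(D)<\eps$. Take $A'\in\bigcup_k\cg_k$ close to $A\setminus D$, with $\nu(A'\setminus A)\le\eps'/2$. Using one of the above windows $[k,l]$ for which $A'\in\cg_k$, we get
\[
J\big((W+h)\one_{A'}+\one_{D\setminus A'}\big)\le J\big((W\vee\one_{D^+})\one_{A'}+\one_{D\setminus A'}\big)\le J(W\one_A\vee\one_{\tilde D}),
\]
where $\tilde D=D\cup(A'\setminus A)\cup(D^+\cap A)$. Since $\nu(\tilde D)<\eps+\eps'$, letting $A'\to A\setminus D$ proves \eqref{e-raise}.

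Next, with $A$ and $D$ as above, take $A_n'\in\cg_{k_n}$ converging to $A\setminus D$. By \eqref{e-cheap},
\[
J\big(X_n'\one_{A_n'}+\one_{D\setminus A_n'}\big)\le J\big(X_n\one_{A_n'\setminus E_n}+\one_{D\setminus A_n'}\big)\le J\big((W+h)\one_{A\setminus E_n}\vee\one_{\tilde D_n}\big),
\]
where $\tilde D_n=D\cup(A_n'\setminus A)\cup\{X_n>W+h\}$. The left side tends to $J(W\one_A\vee\one_D)$, and $\nu(\tilde D_n)<\eps$ for large $n$. The number $h$ in \eqref{e-raise} does not depend on the set, so we may apply \eqref{e-raise} to $A\setminus E_n$. This gives
\[
J_\eps(W\one_A)\le\liminf_nJ_{\eps+\eps'}(W\one_{A\setminus E_n}).
\]
Fix $\eps>0$ and iterate this inequality, with increments and errors $\eps2^{-j}$. We obtain $n_1<n_2<\cdots$ such that the sets $A_j=A_0\setminus(E_{n_1}\cup\dots\cup E_{n_j})$ satisfy
\[
J(W\one_{A_0})\le J_{2\eps}(W\one_{A_j})+\eps.
\]
By \eqref{e-cover}, $\nu(A_j)<\eps$ for large $j$. Hence $J(W\one_{A_0})\le J_{3\eps}(0)+\eps$, which tends to $0$ with $\eps$.

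\medskip\noindent\textbf{Step 3: the backward case.} Write $W^r=(W-r)^+$. We claim that for each $\eps>0$ there is $r>0$ with the following property. For every $m$, there are a window $[k,l]\subset K_m$, a number $h\in(0,1/2]$ and $D\in\cg_l$ such that
\begin{equation}\label{e-raise2}
\nu(D\cap A_0)\le\eps,\qquad W+h\preceq_kW^r\vee\one_D.
\end{equation}
Let $\gamma$ be given by Lemma \ref{l-ivt} for $A_0$ and $\eps/2$, and discard the finitely many exceptional long windows.

We first pass from $W^r$ to $W$. There is $r>0$ such that, in infinitely many long windows,
\[
\nu(D^-(W^r,W^{r'})\cap A_0)\le\gamma\qquad\text{for all }r'\in(0,r).
\]
Otherwise we could choose inductively $r_1>r_2>\cdots>0$, and successively earlier long windows, with $\nu(D^-(W^{r_n},W^{r_{n+1}})\cap A_0)>\gamma$. This contradicts Lemma \ref{l-flat}. In such a window $[k,l]$, let $D'$ be the increasing union of the sets $D^+(W^r,W^{r'})$ along a sequence $r'\downarrow0$. Then $\nu(D'\cap A_0)\le\eps/2$, and (v) gives $W\preceq_kW^r\vee\one_{D'}$.

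We next pass from $W$ to $W+h$. In each long window $[k,l]$, let $D^0$ be the decreasing intersection of the sets $D^-(W,W+h)$ along a sequence $h\downarrow0$. By (v), $W\vee\one_{D^0}\preceq_kW$. By Lemma \ref{l-flat}, $\nu(D^0\cap A_0)<\gamma$ in infinitely many long windows. In such a window, for a small $h>0$, the set $D''=D^+(W,W+h)$ satisfies $\nu(D''\cap A_0)\le\eps/2$ and $W+h\preceq_kW\vee\one_{D''}$.

Choose the window of $D''$ before that of $D'$. Then $D=D'\cup D''$ satisfies \eqref{e-raise2}.

Now fix $\eps>0$. We construct events $U_j$, numbers $h^j>0$ and indices $k^j$ with
\[
W+h^j\preceq_{k^j}\one_{U_j},
\]
starting from $U_0=\Omega$, $h^0=1/2$ and $k^0=0$. At step $j$, let $r$ correspond to $\eps2^{-j}$ in the claim. Choose $n=n_j$, larger than the indices used before, with $l_n\le k^{j-1}$, $X_n\le W+h^{j-1}$ and $X_n'\ge W^r$. By \eqref{e-cheap},
\[
W^r\preceq_{k_n}(W+h^{j-1})\one_{E_n^c}\preceq_{k_n}\one_{U_{j-1}\setminus E_n}.
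\]
Take $k^j$, $h^j$ and $D_j$ from \eqref{e-raise2}, in a window which ends before $k_n$. Then $U_j=(U_{j-1}\setminus E_n)\cup D_j$ is as required.

By \eqref{e-cover}, $\nu(U_j\cap A_0)\le2\eps$ for large $j$. Since $A_0\in\ct\subset\cg_{k^j}$, we have $J(W\one_{A_0})\le J(\one_{U_j\cap A_0})$. As $\eps$ is arbitrary, $J(W\one_{A_0})=0$.
\end{proof}

\subsubsection{Thin events}

The following notion is modelled on the thin sets of Roberts and Farah, described in \cite[\S\S2--3]{Ta}.

\begin{definition}
A \emph{chain of length $s$} in a window $[k,l]$ is a sequence $\kappa_0\le\dots\le\kappa_s$ of stopping times of $(\cg_u)$, with values in $[k,l]\cup\{\infty\}$, such that $\{\kappa_{j+1}=\infty\}$ is likely at $u$ a.e.\ on $\{\kappa_j=u\}$, for all $j<s$ and $u\in[k,l]$. An event contained in $\{\kappa_s<\infty\}$ is called \emph{$s$-thin} in $[k,l]$.
\end{definition}

\begin{lemma}\label{l-thin}
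For every $\eps>0$ there are $s$ and $m$ such that $\nu(U\cap Z)\le\eps$ whenever $U$ is $s$-thin in a window contained in $K_m$.
\end{lemma}

\begin{proof}
By \eqref{e-Q} and \eqref{e-sens}, choose $\beta$ so small that $\nu(Q)\le\eps/3$. Choose $\alpha$ so small that $J(\beta\one_B)\le J(\alpha)$ implies $\nu(B)\le\eps/3$. By Lemma \ref{l-crit}, there is $m>1/\alpha$ with $\nu(C_m\cap Z)\le2\eps/3$. Take $s=m$.

Given a chain in a window of $K_m$, let $G_j$ be the set of $\omega$ such that $\kappa_j(\omega)<\infty$ and $\omega\notin\bigcup_aC_m(\kappa_i(\omega),a)$ for all $i<j$. Let $j<s$ and $a\in\Q\cap[\alpha,\beta]$. On the set
\[
G_j\cap\{\kappa_j=u\}\setminus\bigcup_{a'}C_m(u,a')\in\cg_u,
\]
we have $R_u(a\one_{\{\kappa_{j+1}<\infty\}})<R_u(a-1/m)$ a.e. Substitution gives
\[
J(a\one_{G_{j+1}})\le J\big((a-1/m)\one_{G_j}\big).
\]
Start from $a=\beta$ and $j=s-1$. After at most $m$ steps the level is below $\alpha$, so that $J(\beta\one_{G_s})\le J(\alpha)$. Finally, $\{\kappa_s<\infty\}\subset G_s\cup C_m$.
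\end{proof}

\subsubsection{The proof of Proposition \ref{p-key}}

Suppose that $\nu(Z)>0$, and put $\eps=\nu(Z)/7$. Decreasing $\delta$ only enlarges $Z$. So we may assume that $\nu(Z)\ge7\eps$ and that
\begin{equation}\label{e-delta}
J(\one_B)\le J(\delta)\quad\Longrightarrow\quad\nu(B)\le\eps.
\end{equation}
We use a multi-scale block argument, of a kind familiar from percolation theory.

\medskip\noindent\textbf{Step 1: the constants.} Let $s$ and $s'$ be the lengths given by Lemma \ref{l-thin} for $\eps$ and $\eps/(2s)$, respectively. For $q\in\N$, put
\[
L_q=2^{j_0+q},\qquad r_q=1+(j_0+q)s',
\]
where $j_0$ is so large that $\sum_qr_{q+1}/L_q\le1/2$. Let $\ell_0=r_0$, $\ell_{q+1}=L_q\ell_q$ and $N=2\ell_0+1$. Choose $p\geq1$ such that $r_p$ exceeds the length given by Lemma \ref{l-thin} for $\eps/N$.

Take $m\ge N$ so large that these three applications of the lemma are valid in $K_m$, and that $\nu(Z\setminus\bigcap_{u\in K_m}Z_u)\le\eps$. Fix a window $[k,l]\subset K_m$ with $l-k=\ell_p$.

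\medskip\noindent\textbf{Step 2: one exceptional set.} Call an event \emph{slim after $u$} if it is covered by two $s$-thin events and $2s$ events which are $s'$-thin, all in $[u,l]$. Such an event $U$ satisfies $\nu(U\cap Z)\le3\eps$. Let $V_u\in\cg_u$ be the essential union, over all $U$ slim after $u$, of the sets on which $U^c$ is not likely at $u$. Let $V=\bigcup_{u\in[k,l]}V_u$.

We can partition $V$ into countably many sets $H^j\in\cg_{u_j}$, with $U_j$ slim after $u_j$ and $U_j^c$ nowhere likely at $u_j$ on $H^j$. Pasting the chains along this partition, with the value $\infty$ outside $V$, shows that $U=\bigcup_j(H^j\cap U_j)$ is slim after $k$. By substitution, $J(\one_{V\setminus U})\le J(\delta)$. Hence \eqref{e-delta} gives $\nu(V\cap Z)\le4\eps$. Put
\[
\Gamma_u=\bigcap_{k\le v\le u}(Z_v\setminus V_v)\in\cg_u.
\]
Then $\nu(Z\setminus\Gamma_l)\le5\eps$. The complement of every event slim after $u$ is likely at $u$ a.e.\ on $\Gamma_u$.

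\medskip\noindent\textbf{Step 3: an exponential gain.} Cut $[k,l]$ into consecutive blocks $[t_b,t_{b+1}]$. Consider events $A_b\in\cg_{t_{b+1}}$ with $A_b\subset\Gamma_{t_b}$, and let $A_b=\emptyset$ after the last block. We call $(A_b)$ \emph{$L$-rare} if $(A_b\cup\dots\cup A_{b+L-1})^c$ is a.e.\ likely at $t_b$, for every $b$.

Suppose that $(A_b)$ is $L$-rare, and take a group of at most $L$ consecutive blocks. Let $\kappa_0$ be the start of the group. Let $\kappa_u$ be the end of the $u$-th block of the group in which $A_b$ occurs, and $\infty$ if there is none. On $\{\kappa_u=t_b\}$, the event $\{\kappa_{u+1}=\infty\}$ contains $(A_b\cup\dots\cup A_{b+L-1})^c$. So $(\kappa_u)$ is a chain, which we call the \emph{counting chain} of the group.

\smallskip
\emph{Claim. Suppose that each block carries a chain $(\kappa^b_u)$ of length at least $1+js'$, with $\kappa_0^b=t_b$ and $\{\kappa^b_1<\infty\}\subset\Gamma_{t_b}$. Then the events $\{\kappa^b_{1+js'}<\infty\}$ are $2^j$-rare.}
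\smallskip

For $j=0$ this is the definition of a chain. For the induction step, put $e=1+js'$ and
\[
A_b=\{\kappa_e^b<\infty\},\qquad A_b'=\{\kappa^b_{e+s'}<\infty\}\subset A_b.
\]
Take $2^{j+1}$ consecutive blocks starting at $b_0$, or all the remaining blocks if there are fewer. Let $U$ be the union of their events $A_b'$. Split these blocks into two groups of at most $2^j$ blocks.

In each group, the event that at least $s$ of the $A_b$ occur is $s$-thin, by the counting chain. For $1\le i<s$, let $b(i)$ be the block of the $i$-th occurrence in the group. Put $\pi_u=\kappa^{b(i)}_{e+u}$ for $0\le u\le s'$, and $\pi_u=\infty$ if there is no $i$-th occurrence. The event $\{b(i)=b,\ \pi_u=v\}$ is the intersection of $\{\kappa^b_{e+u}=v\}$ with the event that there are exactly $i-1$ occurrences before block $b$. It therefore belongs to $\cg_v$, and on it $\pi_{u+1}=\kappa^b_{e+u+1}$. By locality, $(\pi_u)$ is a chain. Thus the event that $A'_{b(i)}$ occurs is $s'$-thin.

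These thin events cover $U$, so $U$ is slim after $t_{b_0}$. Hence $U^c$ is likely at $t_{b_0}$ a.e.\ on $\Gamma_{t_{b_0}}$. It is also likely outside $\Gamma_{t_{b_0}}$, since $U\subset\Gamma_{t_{b_0}}$. The claim is proved.

\medskip\noindent\textbf{Step 4: the frequencies.} Fix $i\le N$. We say that the date $u\in[k,l)$ \emph{fails} on $\Gamma_u\setminus B^u_i$. The complement of this event is likely at $u$. For $q\le p$, cut $[k,l]$ into blocks of length $\ell_q$, called blocks of level $q$.

A block $[t,t+\ell_0]$ of level $0$ is \emph{bad} if all the dates $t,\dots,t+\ell_0-1$ fail. A block of level $q+1$ is \emph{bad} if at least $r_{q+1}$ of its $L_q$ sub-blocks are bad.

The events ``the block is bad'' of level $q$ are $r_q$-thin and $L_q$-rare. For $q=0$, apply the claim to the chain defined by $\kappa_u=t+u$ if the first $u$ dates fail, and $\kappa_u=\infty$ otherwise. To pass from $q$ to $q+1$, apply the claim to the counting chains of the bad sub-blocks.

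In particular, the event that the whole window is bad meets $Z$ in submeasure at most $\eps/N$. Since $5\eps+N\cdot\eps/N<\nu(Z)$, there is $\omega\in\Gamma_l$ for which the window is not bad for any $i\le N$. For this $\omega$ and each $i$, the proportion of blocks of level $0$ which are not bad is at least
\[
\prod_{q<p}\Big(1-\frac{r_{q+1}}{L_q}\Big)\ge\frac12.
\]
So $\omega\in B^u_i$ for a proportion at least $1/(2\ell_0)$ of the dates $u\in[k,l)$. But $B^u_1,\dots,B^u_N$ are disjoint and $N>2\ell_0$. This contradiction proves Proposition \ref{p-key}. \qed

\subsection{The proof for Bermudan grids}\label{s-berm}

Let $\nu$ be any non-zero continuous submeasure and let $\cg\subset\cf$ be a $\sigma$-algebra. We say that $\cg$ is \emph{controlled} if it carries a probability whose null sets are $\nu$-null. We write $m\ll\nu$ if the finite measure $m$ vanishes on the $\nu$-null sets of its domain.

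Consider the sets $A\in\cg$ for which some finite measure $m$ on $\cg$ satisfies $m(B)=0\Leftrightarrow\nu(A\cap B)=0$. This class is closed under countable unions. Let $\Pi(\cg)$ be the complement of its essential union. Then
\begin{equation}\label{e-pi}
\text{every measure $m\ll\nu$ on $\cg$ vanishes on $\Pi(\cg)$.}
\end{equation}
Indeed, the complement of the essential union of the $m$-null sets belongs to the class and carries $m$.

It follows that $\cg$ is controlled if and only if $\Pi(\cg)$ is null. For the direct implication, remove from the controlling probability a $\nu$-null set of maximal mass and apply \eqref{e-pi}. A controlled $\cg$ therefore carries a probability $m$ with exactly the same null sets as $\nu$. By the Borel--Cantelli lemma, $m(B_n)\to0$ then implies $\nu(B_n)\to0$.

We call $\cg$ \emph{pathological} if $\Pi(\cg)=\Omega$ a.e., that is, if it carries no non-zero measure $m\ll\nu$. The next lemma is a quantitative form of the theorem of Kalton and Roberts \cite{KR}. It is proved in the Appendix.

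\begin{lemma}\label{l-kr}
Let $\ca$ be an algebra with $\sigma(\ca)$ pathological. Let $A\in\ca$, $d>0$ and $M\ge1$. Suppose that among any $M$ disjoint sets $B_i\in\ca$, one satisfies $\nu(B_i\cap A)\le d$. Then $\nu(A)\le3d$.
\end{lemma}

We now return to a base and its submeasure $\nu$. By \eqref{e-sens}, we can choose $\delta\in(0,1)$ such that $J(\one_B)\le J(\delta)$ implies $\nu(B)\le\nu(\Omega)/12$. For an algebra $\ca\supset\cf_\tau$, let $O(\tau,N,\ca)\in\cf_\tau$ be the essential union of the sets
\[
\{R_\tau(\one_{B_i})>R_\tau(\delta)\text{ for all }i\le N\},\qquad B_1,\dots,B_N\in\ca\text{ disjoint}.
\]
Up to null sets, it decreases with $N$ and increases with $\ca$.

\begin{lemma}\label{l-spread}
Let $\tau_1\le\dots\le\tau_n$ belong to $\Theta$, with $\cf_{\tau_n}$ controlled. Let $\ca\supset\cf_{\tau_n}$ be an algebra with $\sigma(\ca)$ pathological. Then, for every $N$,
\[
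\nu\Big(\bigcup_{k\le n}O(\tau_k,N,\ca)^c\Big)\le\nu(\Omega)/2.
\]
\end{lemma}

\begin{proof}
Call the union $A$, and split it into disjoint sets $A_k\in\cf_{\tau_k}$ with $A_k\subset O(\tau_k,N,\ca)^c$. Let $m$ be a probability on $\cf_{\tau_n}$ with the same null sets as $\nu$. Given disjoint $B_1,\dots,B_M\in\ca$, put
\[
L_i=\bigcup_k\big(A_k\cap\{R_{\tau_k}(\one_{B_i})>R_{\tau_k}(\delta)\}\big).
\]
Almost every point lies in fewer than $N$ of the $L_i$. So $m(L_i)\le N/M$ for some $i$. If $M$ is large enough, independently of the $B_i$, this gives $\nu(L_i)\le\nu(\Omega)/12$. By substitution, $J(\one_{(B_i\cap A)\setminus L_i})\le J(\delta)$. Hence $\nu(B_i\cap A)\le\nu(\Omega)/6$, and Lemma \ref{l-kr} applies.
\end{proof}

\begin{proposition}\label{p-up}
Let $\Lambda_0\notin\cn$ and $\nu_0=\mu(\cdot\cap\Lambda_0)$. Let $(\sigma_n)$ be non-decreasing in $\Theta$. If every $\cf_{\sigma_n}$ is controlled for $\nu_0$, then so is $\bigvee_n\cf_{\sigma_n}$.
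\end{proposition}

\begin{proof}
Let $\ca=\bigcup_n\cf_{\sigma_n}$, and suppose that $\Pi=\Pi(\sigma(\ca))$, computed for $\nu_0$, is not null. Choose a base with $\Lambda\subset\Lambda_0\cap\Pi$. For its submeasure $\nu$, every $\cf_{\sigma_n}$ is still controlled. Moreover, $\sigma(\ca)$ is pathological: a measure $m\ll\nu$ vanishes on $\Pi$ by \eqref{e-pi}, and on $\Pi^c$ because $\nu(\Pi^c)=0$.

By Lemma \ref{l-spread} and monotone continuity, $O=\bigcap_{n,N}O(\sigma_n,N,\ca)$ is not null. We construct a subsequence $(\tau_k)$ of $(\sigma_n)$. Given $\tau_k$, finitely many of the sets defining $O(\tau_k,k,\ca)$ cover $O$ up to submeasure $2^{-k}$. Paste the corresponding families along an $\cf_{\tau_k}$-measurable partition. This gives disjoint $B^k_1,\dots,B^k_k\in\ca$ with $\nu(O\setminus Z_k)\le2^{-k}$. Choose $\tau_{k+1}$ so that these sets belong to $\cf_{\tau_{k+1}}$. Then $O\subset Z$ a.e., which contradicts Proposition \ref{p-key}.
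\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
The condition is necessary, by restriction. If it holds, Proposition \ref{p-up} with $\Lambda_0=\Omega$ shows that $\cf$ is controlled for $\mu$. So $\cf$ carries a probability with the same null sets as $\mu$. For the last assertion, give positive mass to each cell of the partition which is not in $\cn_0$.
\end{proof}

\subsection{The proof in continuous time}\label{s-cont}

\begin{proof}[Proof of Theorem \ref{thm2}]
Suppose that $\cf$ is not controlled for $\mu$, and choose a base with $\Lambda\subset\Pi(\cf)$. From now on all notions refer to its submeasure $\nu$, for which $\cf$ is pathological.

\medskip\noindent\textbf{Step 1: the first pathological time.} For stopping times $\sigma$ and $\tau$,
\begin{equation}\label{e-loc}
\Pi(\cf_\sigma)\cap\{\sigma\le\tau\}\subset\Pi(\cf_\tau)\quad\text{a.e.}
\end{equation}
To see this, take $m$ on $\cf_\tau$ with $m(B)=0\Leftrightarrow\nu(B\setminus\Pi(\cf_\tau))=0$, and apply \eqref{e-pi} to the measure $m(\cdot\cap\{\sigma\le\tau\})$ on $\cf_\sigma$.

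Let $q$ range over $(\Q\cap[0,T])\cup\{T\}$, and write $\Pi_q=\Pi(\cf_q)$. We may take $\Pi_0=\emptyset$ and $\Pi_T=\Omega$. By right-continuity of the filtration,
\[
\zeta(\omega)=\inf\{q:\omega\in\Pi_q\}
\]
is a stopping time. Put $\zeta_n=(\zeta+1/n)\wedge T$. By \eqref{e-loc}, every $\cf_{\zeta_n}$ is pathological. Again by \eqref{e-loc}, $\cf_\sigma$ is controlled whenever $\sigma<\zeta$ a.e.\ on $\{\sigma>0\}$.

\medskip\noindent\textbf{Step 2: $\cf_\zeta$ is controlled.} For $B\in\cf$, let $\Delta^B$ be a continuous adapted process with $\Delta^B_\sigma=R_\sigma(\one_B)-R_\sigma(0)$ q.e., for each $\sigma$. We may take it non-negative. It satisfies
\begin{equation}\label{e-gap}
\Delta_\sigma^B>0\ \text{ a.e.\ on }B,\qquad\Delta^B_\sigma=0\ \text{ q.e.\ on each }A\in\cf_\sigma\text{ disjoint from }B.
\end{equation}
The second statement is locality. For the first, substitution on $\{\Delta_\sigma^B=0\}$ gives $J(\one_{B\cap\{\Delta_\sigma^B=0\}})=0$.

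Choose summable weights $c_q>0$ and put
\[
\Xi_t=\sum_qc_q\,(q-t)^+\min\big(1,\Delta_t^{\{\zeta>q\}}\big).
\]
This process is continuous and adapted. By \eqref{e-gap}, $\Xi_\zeta=0$ q.e., and $\Xi_\sigma>0$ a.e.\ on $\{\sigma<\zeta\}$, for every $\sigma$. Let $\sigma_n=\inf\{t:\Xi_t\le1/n\}\wedge\zeta$. The process $\Xi$ vanishes at $\lim_n\sigma_n$, so $\sigma_n\uparrow\zeta$ a.e. On $\{\zeta>0\}$ we have $\Xi_{\sigma_n}=\min(\Xi_0,1/n)>0$ a.e., and hence $\sigma_n<\zeta$ a.e.

By Step 1 and Proposition \ref{p-up}, $\bigvee_n\cf_{\sigma_n}$ is controlled. For $B\in\cf_\zeta$, \eqref{e-gap} gives
\[
B=\{\Delta^B_\zeta>0\}=\{\lim_n\Delta^B_{\sigma_n}>0\}\quad\text{a.e.}
\]
So $\cf_\zeta$ and $\bigvee_n\cf_{\sigma_n}$ agree up to null sets, and $\cf_\zeta$ is controlled.

\medskip\noindent\textbf{Step 3: the contradiction.} By Lemma \ref{l-spread} and monotone continuity, $O=\bigcap_{n,N}O(\zeta,N,\cf_{\zeta_n})$ is not null. We choose $\tau_0=\zeta_1\ge\tau_{-1}\ge\cdots$ among the $\zeta_n$. Let $k<0$ and suppose that $\tau_{k+1}$ has been chosen. Pasting countably many families along an $\cf_\zeta$-measurable partition, we find disjoint $B^k_1,\dots,B^k_{|k|}\in\cf_{\tau_{k+1}}$ with
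\[
R_\zeta(\one_{B_i^k})>R_\zeta(\delta)\quad\text{a.e.\ on }O,\text{ for all }i.
\]
By continuity of the paths, these strict inequalities persist at $\zeta_n$ for all large $n$, a.e.\ on $O$. We can therefore choose $\tau_k=\zeta_n\le\tau_{k+1}$ with $\nu(O\setminus Z_k)\le2^{-|k|}$. Then $O\subset Z$ a.e., which contradicts the backward case of Proposition \ref{p-key}.
\end{proof}

\section{Consequences and examples}\label{s-ex}

\subsection{Optimal stopping without a prior}

\begin{corollary}\label{cor1}
Let $P$ be a reference probability given by Theorem \ref{thm1} or Theorem \ref{thm2}.
\begin{itemize}
\item[1.] The functional $\rho_0$ is continuous under bounded convergence in $P$-probability.
\item[2.] Let $\xi,\xi'$ be bounded and jointly measurable on $[0,1]\times\Omega$. If $\{\xi_u\ne\xi_u'\}$ is $\rho$-null for each $u$, then $\rho_0[\int_0^1\xi_u\,du]=\rho_0[\int_0^1\xi_u'\,du]$.
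\item[3.] If $\rho_0$ is strictly monotone on $L^\infty(\cf)$, then $\cn_0$ is the class of $P$-null sets.
\end{itemize}
\end{corollary}

\begin{proof}
The first statement follows by passing to almost surely convergent subsequences, and the second from Fubini's theorem. For the third, $B\in\cn$ gives $\rho_0[\one_B]=\rho_0[0]$, so that $\one_B=0$ q.e.
\end{proof}

Statement 2 says that running rewards, and averages over a randomisation device, do not depend on the versions chosen. The link between such Fubini properties and control measures goes back to Christensen \cite{C}. In the situation of Statement 3, a Bermudan stopping problem posed quasi-everywhere is, after completion, a problem on $L^\infty(P)$. The Snell envelope characterisation, the dynamic programming principle and the optimality results of \cite{GQY} then apply under their remaining hypotheses.

\subsection{The problem of von Neumann}

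Let $\Omega=\prod_{k\ge1}E_k$, with $E_k$ finite, carry its Borel $\sigma$-algebra. A \emph{cylinder of rank $k$} is obtained by fixing the first $k$ coordinates.

\begin{corollary}\label{cor2}
Let $I$ be a non-constant, monotone, monotonically continuous real functional on the bounded Borel functions. Assume the sure-thing principle for cylinders: for each cylinder $A$ and all $\eta,\eta'$, the validity of
\[
I(\eta\one_A+\xi\one_{A^c})\le I(\eta'\one_A+\xi\one_{A^c})
\]
does not depend on $\xi$. Then the null sets of $I$ are those of a probability.
\end{corollary}

\begin{proof}
Take $\cn_0=\{\emptyset\}$, and reveal the $k$-th coordinate at time $\theta_k=T(1-2^{-k})$. Let $\Theta=\{\theta_k:k\in\N\}$, and put $\rho_{\theta_k}[\eta]=I(\eta\one_A)$ on each cylinder $A$ of rank $k$. Property (iii) follows by replacing $\eta$ with $\eta'$ on one sub-cylinder at a time. The other properties are immediate, and Theorem \ref{thm1} applies.
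\end{proof}

Expectations give the converse. Thus a $\sigma$-ideal of Borel sets is the null ideal of a probability if and only if it is the null ideal of such a functional.

\subsection{The role of the assumptions}

Let $\mu_*$ be Talagrand's submeasure on $\prod_k\{1,\dots,2^k\}$, extended to a continuous submeasure on the Borel sets. No non-zero measure vanishes on all of its null sets \cite[Theorems 1.1 and 1.2]{Ta}.

\emph{Consistency.} On a non-null cylinder $A$ of rank $k$, let $\rho_{\theta_k}$ be the Choquet integral with respect to $\mu_*(\cdot\cap A)/\mu_*(A)$. On a null cylinder, let it be evaluation at a point of the cylinder. All the axioms except (iii) hold, and there is no reference probability.

\emph{Continuity.} Let $\rho_{\theta_k}[\eta]=\sup_A\eta$ on each cylinder $A$ of rank $k$. All the axioms hold except continuity from above. No point is $\rho$-null, so there is no reference probability. The infimum shows in the same way that continuity from below is needed.

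\emph{Gradual information.} Let $\cf_t$ be trivial for $t<T/2$ and the Borel $\sigma$-algebra afterwards. Let $\rho$ be the normalised Choquet integral for $\mu_*$ before $T/2$, and the identity from $T/2$ on. This is a continuous evaluation without a reference probability. So the condition on $\cf_{\theta_k}$ in Theorem \ref{thm1} is not automatic, and the continuity of paths in Theorem \ref{thm2} cannot simply be dropped.

\begin{remark}
Theorem \ref{thm2} does not cover filtrations with unpredictable jumps. We do not know whether a reference probability must exist for the filtration of a counting process.
\end{remark}

\section{Appendix: The Kalton--Roberts lemma}

The argument is that of \cite{KR}; see also \cite[\S392]{F}. We include it because we need the constant. We use Kelley's theorem \cite{K} in the following form. Let $\mathcal C$ be a family in an algebra of sets, and let $b>0$. Suppose that for every finite list of members of $\mathcal C$, with repetitions allowed, some point belongs to a proportion at least $b$ of them. Then some finitely additive probability gives mass at least $b$ to every member of $\mathcal C$.

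\begin{proof}[Proof of Lemma \ref{l-kr}]
By density, the hypothesis extends to disjoint sets of $\cg=\sigma(\ca)$. Put $b=1/(3e^2M^2)$. Let $p\ge1$ and $n=Mp$. For each $i\le n$, draw three independent uniform points of $\{1,\dots,p\}$, and let $F(i)$ be the set they form. The probability that some $j\le bn$ of these sets have a union of size less than $j$ is at most
\[
\sum_{1\le j\le bn}\binom nj\binom pj\Big(\frac jp\Big)^{3j}\le\sum_{1\le j\le bn}\Big(\frac{e^2Mj}{p}\Big)^j\le\sum_{j\ge1}3^{-j}<1.
\]
Fix a choice for which this does not happen. By Hall's theorem, each $L\subset\{1,\dots,n\}$ with $|L|\le bn$ admits an injection $g_L$ with $g_L(i)\in F(i)$.

Let $C_1,\dots,C_n\in\cg$ be subsets of $A$ such that $L(\omega)=\{i:\omega\in C_i\}$ has at most $bn$ elements for every $\omega$. Put $C_{i,q}=\{\omega\in C_i:g_{L(\omega)}(i)=q\}$. For fixed $q$ these sets are disjoint. So at most $(M-1)p<n$ pairs $(i,q)$ satisfy $\nu(C_{i,q})>d$. Some $i$ occurs in no such pair, and then $\nu(C_i)\le3d$.

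Suppose that $\nu(A)>3d$. Repeating a given list $M$ times, we see that $\mathcal C=\{C\in\cg:C\subset A,\ \nu(C)>3d\}$ satisfies Kelley's condition. Let $m$ be the resulting finitely additive probability on the subsets of $A$ in $\cg$, and put
\[
m_0(C)=\lim_{h\downarrow0}\ \inf\{m((C\cap A)\setminus D):D\in\cg,\ \nu(D)\le h\}.
\]
Since $\nu$ is subadditive, $m_0$ is finitely additive and $m_0(A)\ge b$. If $\nu(D_j)\to0$, then
\[
m_0(A\setminus D_j)\ge\inf\{m(A\setminus D):\nu(D)\le\nu(D_j)+1/j\}\longrightarrow m_0(A),
\]
so $m_0(D_j)\to0$. Hence $m_0$ is a non-zero countably additive measure with $m_0\ll\nu$. This is impossible, because $\cg$ is pathological.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BY} E. Bayraktar and S. Yao, Optimal stopping for non-linear expectations, Parts I and II, \emph{Stochastic Process. Appl.} 121 (2011).
\bibitem{BDM} E. Berton, A. Doldi and M. Maggis, On conditioning and consistency for nonlinear functionals, arXiv:2401.09054.
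\bibitem{BNK} J. Bion-Nadal and M. Kervarec, Risk measuring under model uncertainty, \emph{Ann. Appl. Probab.} 22 (2012), 213--238.
\bibitem{C} J. P. R. Christensen, Some results with relation to the control measure problem, in \emph{Vector Space Measures and Applications II}, Lecture Notes in Math. 645, Springer, 1978.
\bibitem{ETZ} I. Ekren, N. Touzi and J. Zhang, Optimal stopping under nonlinear expectation, \emph{Stochastic Process. Appl.} 124 (2014).
\bibitem{F} D. H. Fremlin, \emph{Measure Theory, Vol. 3: Measure Algebras}, second edition, Torres Fremlin, 2012.
\bibitem{GA} M. Grigorova and O. Aldalbahi, Non-linear optimal stopping with Bermudan strategies: the infinite horizon case, arXiv:2608.08299.
\bibitem{GIOQ} M. Grigorova, P. Imkeller, Y. Ouknine and M.-C. Quenez, Optimal stopping with $f$-expectations: the irregular case, \emph{Stochastic Process. Appl.} 130 (2020).
\bibitem{GQY} M. Grigorova, M.-C. Quenez and P. Yuan, Optimal stopping: Bermudan strategies meet non-linear evaluations, \emph{Electron. J. Probab.} 29 (2024); arXiv:2301.11102.
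\bibitem{GQY2} M. Grigorova, M.-C. Quenez and P. Yuan, Non-linear non-zero-sum Dynkin games with Bermudan strategies, \emph{J. Optim. Theory Appl.} 206 (2025).
\bibitem{KR} N. J. Kalton and J. W. Roberts, Uniformly exhaustive submeasures and nearly additive set functions, \emph{Trans. Amer. Math. Soc.} 278 (1983), 803--816.
\bibitem{K} J. L. Kelley, Measures on Boolean algebras, \emph{Pacific J. Math.} 9 (1959), 1165--1177.
\bibitem{LS} F.-B. Liebrich and G. Svindland, Model spaces for risk measures, \emph{Insurance Math. Econom.} 77 (2017).
\bibitem{M} D. Maharam, An algebraic characterization of measure algebras, \emph{Ann. of Math.} 48 (1947), 154--167.
\bibitem{NZ} M. Nutz and J. Zhang, Optimal stopping under adverse nonlinear expectation and related games, \emph{Ann. Appl. Probab.} 25 (2015).
\bibitem{Ta} M. Talagrand, Maharam's problem, \emph{Ann. of Math.} 168 (2008), 981--1009.
\bibitem{To} S. Todorcevic, A problem of von Neumann and Maharam about algebras supporting continuous submeasures, \emph{Fund. Math.} 183 (2004), 169--183.
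\bibitem{WZ} P. P. Wakker and H. Zank, State dependent expected utility for Savage's state space, \emph{Math. Oper. Res.} 24 (1999), 8--34.
\end{thebibliography}

\end{document}
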